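\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Ys}{Y_{\mathrm{spec}}}
\newcommand{\up}{^{\uparrow}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
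\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}

\title{Optimal Nonlinear Initialization of Low-Rank Layers Is Spectral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the best low-rank approximation to the \emph{function} computed by a randomly initialized layer, when input dimension, width and rank grow proportionally. Vodrahalli et al.\ proposed this nonconvex problem as a replacement for spectral initialization, which approximates only the parameters. We prove that for ReLU layers the two methods differ by a single scalar. If the width is at least $1/11$ of the input dimension, then at every rank scale, every near-minimizer is asymptotically the spectral initialization multiplied by $1+(\tan\theta-\theta)/\pi$, where $\theta$ is the angle between the weight matrix and its truncated SVD. For much narrower layers this fails, and it pays to reproduce some neurons at the expense of others. We also solve the problem for every Lipschitz activation and every layer shape: one SVD, with column weights fixed before the matrix is drawn, comes arbitrarily close to the optimum. The results allow correlated Gaussian inputs. Our main tool is a sharp strengthening of the Eckart--Young theorem for $d\times m$ Gaussian matrices. Asymptotically, the excess mean squared error of any subspace is at least $\sqrt{m/d}$ times the variance of its distances to the columns.
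\end{abstract}

\section{Introduction}\label{sec:intro}

The cost of training a large network is dominated by its weight matrices. Writing each matrix as a product of two thin factors reduces this cost from the first training step. But the standard initialization distributions were designed for unfactored matrices, so one must decide which features of a full-rank initialization the factors should inherit.

\subsection{Initializing Low-Rank Factorized Networks}

The usual choice is \textbf{spectral initialization} \citep{khodak}: draw a full-rank $W\in\R^{d\times m}$ and keep its top $r$ singular components. Kamalakara et al.\ \citep{kamalakara} examined this scheme experimentally and related it to the Marchenko--Pastur law. Vodrahalli, Shivanna, Sathiamoorthy, Jain and Chi \citep{source} argued that one should match the outputs of the layer after its nonlinearity. They named this problem Nonlinear Low-Rank Approximation (NLRA), bounded from below how far spectral initialization is from solving it, and reported ImageNet gains from minimizing it with a gradient method.

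The minimizer itself has remained unknown. An exact description by subsets of singular vectors, with a $d^{O(r)}$-time algorithm, is stated in \citep{source}, but it does not hold in general (Remark~\ref{rem:counter}). That paper also asks for optimal distributions from which low-rank weights can be sampled without optimization, for a theory of other activations, and for the complexity of NLRA at non-constant rank. We answer these questions asymptotically for random $W$, which is the case that arises at initialization.

\subsection{Low-Rank Approximation Theory}

Fitting a low-rank layer to post-activation responses goes back at least to Zhang et al.\ \citep{zhang15}. Zhang and Saab \citep{zhangsaab} prove recovery guarantees when the target has approximately low-rank structure. A random initialization has no such structure and no spectral gap at the cutoff.

For Gaussian inputs, NLRA amounts to choosing a subspace that minimizes a sum of non-quadratic functions of the distances to the neurons. Problems of this type are hard in the worst case. Minimizing the sum of $p$-th powers of the distances is NP-hard both for $p>2$ \citep{grsw} and for $1\le p<2$ \citep{cw}. Iteratively reweighted SVDs are a standard heuristic \citep{ding,lerman}. We borrow their weights, which are reciprocal distances, and use them to certify global optimality. Passing by duality from a bound on eigenvalue sums to the cost of changing a projection is familiar from Lieb--Thirring inequalities \citep{flls}. To our knowledge the eigenvalue comparison that we need (Theorem~\ref{thm:compare}) is new.

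\subsection{Contributions}

We ask:
\begin{enumerate}
\item \textit{Which low-rank layer best imitates a randomly initialized full-rank layer?}
\item \textit{When does the nonlinearity change the subspace that should be kept?}
\end{enumerate}
Our results, all in the proportional limit, are the following:
\begin{enumerate}
\item The optimal value and all near-minimizers of NLRA for ReLU and leaky ReLU, whenever $m/d>0.09$. They are an explicit multiple of spectral initialization (Theorem~\ref{thm:relu}).
\item Optimality of spectral initialization itself for batch-normalized layers with $m\ge d$, under a condition met by ReLU, GELU, Swish and tanh (Theorem~\ref{thm:bn}).
\item A formula for the optimum, and a one-SVD sampler approaching it, for every Lipschitz activation and every shape (Theorem~\ref{thm:general}, Algorithm~\ref{alg}).
\item A strengthened Eckart--Young inequality with the optimal constant (Theorem~\ref{thm:var}). For $m\ge d$ it implies that the principal subspace minimizes every convex increasing loss of the distances (Corollary~\ref{cor:convex}).
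\item A change of phase: for ReLU layers with $m/d\le1/144$, the principal subspace is strictly suboptimal at some rank scales (Proposition~\ref{prop:break}).
\end{enumerate}

\subsection{Paper Outline}

Section~\ref{sec:setup} fixes the model and describes the sampler. Section~\ref{sec:results} states the main theorems and sketches the argument. Section~\ref{sec:discussion} treats sharpness and consequences, and Section~\ref{sec:conclusion} concludes. Complete proofs are in Appendix~\ref{app}.

\section{Function Approximation at Initialization}\label{sec:setup}

\subsection{The Layerwise Objective}

\begin{definition}[Random Layer]\label{def:model}
Let $d\to\infty$ with
\[
m/d\to\alpha\in(0,\infty),\qquad r/d\to\kappa\in(0,\min(1,\alpha)).
\]
The matrix $W\in\R^{d\times m}$ has independent $\mathcal N(0,1/d)$ entries. The input is $x\sim\mathcal N(0,\Sigma)$. Here $\Sigma$ is deterministic, $\tr\Sigma=d$, and the eigenvalues of $\Sigma$ lie in a fixed compact subset of $(0,\infty)$ and have a limiting distribution $\mu_\Sigma$. The activation $\sigma$ is a fixed Lipschitz function.
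\end{definition}

Fixing $\kappa$ corresponds to fixing the \emph{rank scale}, as in the experiments of \citep{khodak,source}.

\begin{problem}[NLRA \citep{source}]\label{prob}
For $Y\in\R^{d\times m}$ with columns $Y_i$, the \emph{plain layer} is $f_Y(x)_i=\sigma(x^\top Y_i)$. Minimize
\[
\cR(Y):=\E_x\|f_Y(x)-f_W(x)\|_2^2
\]
over matrices $Y$ of rank at most $r$, and call the infimum $\opt$. We consider the same problem for the \emph{normalized layer} $f_Y(x)_i=\sigma(x^\top Y_i/\|\Sigma^{1/2}Y_i\|_2)$, where the columns must be nonzero.
\end{problem}

The problem analyzed in \citep{source} is the plain ReLU layer with $\Sigma=I$ and $m>d$. The normalized layer is batch normalization at initialization, with population statistics.

\subsection{Spectral and Reweighted Spectral Initialization}

Let $A=\Sigma^{1/2}W$, with columns $a_1,\dots,a_m$. The letter $P$ always denotes an orthogonal projection of rank $r$ in $\R^d$. Put
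\[
\delta_i(P)=\frac{\|(I-P)a_i\|_2}{\|a_i\|_2}\in[0,1],\qquad e_i(P)=\frac{Pa_i}{\|Pa_i\|_2}.
\]
If $Pa_i=0$, then $e_i(P)$ is any unit vector in the range of $P$. For a vector $v$ we write $\av v$ for the average of its coordinates and $\Var v=\av{v^2}-\av v^2$. Functions and products of vectors act coordinatewise.

\begin{definition}[Spectral Initialization]
Let $P_0$ project onto the top $r$ left singular vectors of $A$, and let $\Ys=\Sigma^{-1/2}P_0A$. Define $\bar s\in(0,1)$ and $\theta\in(0,\pi/2)$ by the almost sure limit
\[
\bar s=\sin^2\theta=\lim_{d\to\infty}\|A-P_0A\|_F^2/\|A\|_F^2 .
\]
\end{definition}

For $\Sigma=I$, the matrix $\Ys$ is the truncated SVD of $W$, the product of the two factors of \citep{khodak}.

A more general scheme gives different priorities to different neurons. Split $\{1,\dots,m\}$ into consecutive blocks $I_1,\dots,I_n$ whose sizes differ by at most one. For $\lambda\in\R^n$, let $\lambda\up\in\R^m$ equal $\lambda_j$ on $I_j$.

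\begin{algorithm}[ht]
\caption{Reweighted Spectral Initialization}\label{alg}
\begin{algorithmic}[1]
\REQUIRE weights $\lambda\in(0,\infty)^n$ and coefficients $b,b'\in\R^n$
\STATE Sample $W$ and set $A=\Sigma^{1/2}W$.
\STATE Let $P_\lambda$ project onto the top $r$ left singular vectors of $A\diag(\lambda\up)^{1/2}$.
\STATE Let $e_i=e_i(P_\lambda)$, and let $e_i'\perp e_i$ be any unit vector in the range of $P_\lambda$.
\STATE \textbf{Return:} $Y$ with columns $Y_i=\Sigma^{-1/2}(b_je_i+b'_je_i')$ for $i\in I_j$.
\end{algorithmic}
\end{algorithm}

\section{Nonlinear Low-Rank Approximation of Random Layers}\label{sec:results}

All statements refer to the limit in Definition~\ref{def:model}. Since $\|W\|_F^2$ and $\|\Ys\|_F^2$ have order $m$, an error of $o(m)$ is relatively negligible.

\subsection{The Optimum for the ReLU Activation}

\begin{theorem}[ReLU NLRA Is Rescaled Spectral Initialization]\label{thm:relu}
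Consider the plain layer with $\sigma(z)=\max(z,\zeta z)$, $0\le\zeta<1$, and suppose $\alpha>9/100$. Put
\[
\chi=\frac{(1-\zeta)^2}{1+\zeta^2},\qquad \gamma=1+\chi\,\frac{\tan\theta-\theta}{\pi}.
\]
Almost surely,
\[
\frac{\opt}{m}\longrightarrow\frac{1+\zeta^2}{2}\,(1-\gamma^2\cos^2\theta),
\]
and for every sequence of matrices $Y$ of rank at most $r$,
\[
\cR(Y)=\opt+o(m)\quad\Longleftrightarrow\quad\|Y-\gamma\Ys\|_F^2=o(m).
\]
\end{theorem}

ReLU is the case $\zeta=0$, $\chi=1$. The theorem does not depend on how $Y$ is found: any optimizer that succeeds on Problem~\ref{prob} returns essentially $\gamma\Ys$. For ReLU the proof also gives
\[
\cR(\Ys)-\opt=\frac{m}{2\pi^2}(\sin\theta-\theta\cos\theta)^2+o(m).
\]
So the improvement that \citep{source} obtained by rescaling columns is asymptotically the whole gap.

\subsection{Other Activations}

Below, $G,G_1,G_2,G_3$ are independent standard Gaussians. Normalization removes the scalar $\gamma$, and then nothing is left to gain.

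\begin{theorem}[Normalized Layers]\label{thm:bn}
Consider the normalized layer. Suppose $\alpha\ge1$ and
\begin{equation}\label{eq:act}
0<\E\,\sigma'(G)^2\le3\,(\E\,\sigma'(G))^2 .
\end{equation}
Almost surely $\cR(\Ys)=\opt+o(m)$. Moreover, every sequence $Y$ of rank at most $r$ with $\cR(Y)=\opt+o(m)$ satisfies
\[
\sum_{i=1}^m\Big\|\frac{\Sigma^{1/2}Y_i}{\|\Sigma^{1/2}Y_i\|_2}-e_i(P_0)\Big\|_2^2=o(m).
\]
\end{theorem}

Condition \eqref{eq:act} holds if $0\le\sigma'\le M$ and $\E\sigma'(G)\ge M/3>0$. This covers ReLU, leaky ReLU, ELU, softplus, tanh and the sigmoid. It also holds if $\sigma'-\frac12$ is odd and bounded by $1/\sqrt2$. This covers GELU and Swish, the activation used in the experiments of \citep{source}.

For the general case, define the loss of one neuron at squared distance $s\in[0,1]$ from the chosen subspace:
\begin{equation}\label{eq:ell}
\ell(s)=\inf_{b,b'}\ \E\Big(\sigma(bG_1+b'G_2)-\sigma(\sqrt{1-s}\,G_1+\sqrt s\,G_3)\Big)^2 .
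\end{equation}
The infimum is over $\R^2$ for plain layers and over the unit circle for normalized layers. For $\lambda\in(0,\infty)^n$, let $\Psi(\lambda)$ be the almost sure limit of $\frac1m\|(I-P_\lambda)A\diag(\lambda\up)^{1/2}\|_F^2$. It is a deterministic function, given by the Marchenko--Pastur equation through \eqref{eq:psi}.

\begin{theorem}[Every Activation and Every Shape]\label{thm:general}
Consider either type of layer, with any Lipschitz $\sigma$ and any $\alpha$. The partial derivatives $s_j(\lambda)=n\,\partial_j\Psi(\lambda)$ exist on $(0,\infty)^n$ and lie in $[0,1]$. Almost surely,
\[
\frac{\opt}{m}\longrightarrow\cR_\infty:=\inf_{n\ge1}\ \inf_{\lambda\in(0,\infty)^n}\ \frac1n\sum_{j=1}^n\ell(s_j(\lambda)).
\]
For each $\eps>0$ there are $n,\lambda,b,b'$, depending only on $\eps,\sigma,\alpha,\kappa,\mu_\Sigma$ and the layer type, such that almost surely the output of Algorithm~\ref{alg} satisfies $\cR(Y)\le\opt+\eps m$ for all large $d$.
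\end{theorem}

Thus the only optimization is over finitely many parameters that depend on neither $d$ nor $W$. After that, each sample costs one SVD.

\subsection{Frobenius Approximation vs.\ NLRA: A Variance Inequality}

The principal subspace is almost equally far from nearly all neurons, and it minimizes the mean squared distance. If $\ell$ were convex, its optimality would follow from Jensen's inequality. For ReLU, however,
\[
\ell(s)=\frac s2-\frac{s^{3/2}}{3\pi}+O(s^2)
\]
is concave near zero. The objective therefore rewards subspaces that are close to some neurons and far from others. The next theorem gives the price of such a spread.

\begin{theorem}[Eckart--Young with a Variance Term]\label{thm:var}
Almost surely, uniformly over all rank-$r$ orthogonal projections $P$,
\[
\av{\delta(P)^2}\ \ge\ \bar s+\sqrt\alpha\,\Var\delta(P)-o(1).
\]
\end{theorem}

\begin{proof}[Sketch]
Given $P$, set $\lambda_i\approx1-\sqrt\alpha+\sqrt\alpha\,\av\delta/\delta_i$. Then $\av{\lambda\delta^2}\approx\av{\delta^2}-\sqrt\alpha\Var\delta$. On the other hand, $m\av{\lambda\delta^2}$ is, up to $o(m)$, at least the sum of the $d-r$ smallest eigenvalues of $A\diag(\lambda)A^\top$. These weights depend on $W$. But there are only $e^{O(d)}$ essentially different weight vectors, while eigenvalue sums deviate with probability $e^{-\Omega(d^2)}$, so we may treat $\lambda$ as fixed. Finally, we show that such weights can only move the quantiles of the limiting spectrum upward (Theorem~\ref{thm:compare}). The proof is an exchange argument for the logarithmic potential.
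\end{proof}

\begin{corollary}[All Convex Losses]\label{cor:convex}
Suppose $\alpha\ge1$. Almost surely, for every continuous, convex, nondecreasing $\phi:[0,1]\to\R$, both $\min_P\av{\phi(\delta(P))}$ and $\av{\phi(\delta(P_0))}$ converge to $\phi(\sqrt{\bar s})$.
\end{corollary}

In particular, PCA asymptotically minimizes the sum of distances to $m\ge d$ Gaussian points.

\section{Examples and Discussion}\label{sec:discussion}

\subsection{Sharpness}

\begin{proposition}[The Constant Is Optimal]\label{prop:sharp}
Let $\Sigma=I$. For every $\alpha$ and every $c>\sqrt\alpha$, Theorem~\ref{thm:var} with $c$ in place of $\sqrt\alpha$ fails for some $\kappa$. For every $\alpha<1$, Corollary~\ref{cor:convex} fails for $\phi(\delta)=\delta$ and some $\kappa$.
\end{proposition}

\begin{proposition}[Narrow ReLU Layers]\label{prop:break}
Consider the plain ReLU layer with $\Sigma=I$ and $\alpha\le1/144$. For every $\kappa$ sufficiently close to $\alpha$ there is $c>0$ such that, almost surely for large $d$, every $Y$ with $P_0Y=Y$ has $\cR(Y)\ge\opt+cm$.
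\end{proposition}

So some condition on the shape is necessary in Theorem~\ref{thm:relu}, and unequal weights are necessary in Theorem~\ref{thm:general}.

\begin{remark}[Arbitrary Weights]\label{rem:counter}
The proof of \citep[Theorem 3.3]{source} correctly reduces ReLU NLRA to maximizing $\sum_i\|W_i\|_2^2J(\rho_i)^2$. Here $\rho_i$ is the cosine of the angle between $W_i$ and the subspace, and $J$ is the kernel \eqref{eq:J} with $\chi=1$. The theorem further asserts that an optimal subspace is spanned by singular vectors of $W$. This is false. Take $r=1$ and the columns $(1,0)$, $(0,0.7)$, $(0,0.7)$. The singular directions are the coordinate axes, which score at most $1+0.98/\pi^2<1.10$. The diagonal scores $0.99\,(3/4+1/\pi)^2>1.12$. Theorem~\ref{thm:relu} shows that for random layers with $\alpha>0.09$ the assertion does hold asymptotically, with the top $r$ singular vectors.
\end{remark}

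\subsection{The Size of the Correction}

For square layers with $\Sigma=I$, integrating the quarter-circle law gives the parametrization
\[
\kappa=\frac{\psi-\sin\psi}{\pi},\qquad\cos^2\theta=\frac{\psi-\sin\psi\cos\psi}{\pi},\qquad0<\psi<\pi .
\]
Table~\ref{tab} evaluates Theorem~\ref{thm:relu} at the rank scales used in \citep{source}.

\begin{table}[ht]
\centering
\caption{Limiting values for a square ReLU layer with $\Sigma=I$.}\label{tab}
\medskip
\begin{tabular}{lcccc}
\toprule
Rank scale $\kappa$ & 0.05 & 0.10 & 0.15 & 0.20\\
\midrule
Retained energy $\cos^2\theta$ & 0.172 & 0.314 & 0.433 & 0.536\\
Optimal multiplier $\gamma$ & 1.33 & 1.16 & 1.09 & 1.06\\
$\opt/m$ & 0.347 & 0.289 & 0.241 & 0.200\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Other Weight Distributions]
Suppose $\Sigma=I$ and the entries of $\sqrt d\,W$ are independent copies of a Lipschitz function of $G$, with mean zero and variance one. This includes uniform and truncated normal initialization. The results of Section~\ref{sec:results} hold with the same proofs: facts (F1) and (F3) below and the concentration step remain valid, and (F2) is not needed.
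\end{remark}

\subsection{Downstream Training}

Suppose a layer is followed by normalization during training. Gradient descent from the factors $(\sqrt\gamma\,U,\sqrt\gamma\,V)$, with step size $\eta$ and weight decay $\xi$ on that layer, produces the same functions as gradient descent from $(U,V)$ with step size $\eta/\gamma$ and weight decay $\gamma\xi$. This is the usual scale invariance \citep{laarhoven}. Theorem~\ref{thm:relu} therefore suggests comparing nonlinear initialization with spectral initialization under retuned per-layer learning rates. We do not prove that the $o(m)$ remainder is irrelevant over a long training run, and we make no claim about test error.

\section{Conclusion}\label{sec:conclusion}

At random initialization and proportional rank, layerwise function approximation is asymptotically solved by one weighted SVD. For ReLU layers that are not very narrow, the weights are equal and the nonlinearity determines only a scale. The reason is that favoring some neurons costs more in squared error than the nonlinearity gives back.

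It remains open to 1) locate the ReLU transition between $\alpha=1/144$ and $\alpha=0.09$; 2) decide whether equal weights are optimal for plain GELU and Swish layers; 3) obtain finite-size rates and treat constant rank; 4) allow non-Gaussian inputs; and 5) solve the whole-network version of the problem posed in \citep{source}.

\begin{thebibliography}{99}
\small
\bibitem{belinschi} S.~T. Belinschi. The atoms of the free multiplicative convolution of two probability distributions. \emph{Integral Equations Operator Theory} 46, 2003.
\bibitem{cho} Y.~Cho and L.~Saul. Kernel methods for deep learning. \emph{NeurIPS}, 2009.
\bibitem{cw} K.~Clarkson and D.~Woodruff. Input sparsity and hardness for robust subspace approximation. \emph{FOCS}, 2015.
\bibitem{collins} B.~Collins and P.~\'Sniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. \emph{Comm. Math. Phys.} 264, 2006.
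\bibitem{ding} C.~Ding, D.~Zhou, X.~He and H.~Zha. $R_1$-PCA: rotational invariant $L_1$-norm principal component analysis for robust subspace factorization. \emph{ICML}, 2006.
\bibitem{flls} R.~Frank, M.~Lewin, E.~Lieb and R.~Seiringer. A positive density analogue of the Lieb--Thirring inequality. \emph{Duke Math. J.} 162, 2013.
\bibitem{grsw} V.~Guruswami, P.~Raghavendra, R.~Saket and Y.~Wu. Bypassing UGC from some optimal geometric inapproximability results. \emph{ACM Trans. Algorithms} 12, 2016.
\bibitem{kamalakara} S.~R. Kamalakara, A.~Locatelli, B.~Venkitesh, J.~Ba, Y.~Gal and A.~Gomez. Exploring low rank training of deep neural networks. arXiv:2209.13569, 2022.
\bibitem{khodak} M.~Khodak, N.~Tenenholtz, L.~Mackey and N.~Fusi. Initialization and regularization of factorized neural layers. \emph{ICLR}, 2021.
\bibitem{laarhoven} T.~van Laarhoven. L2 regularization versus batch and weight normalization. arXiv:1706.05350, 2017.
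\bibitem{lerman} G.~Lerman and T.~Maunu. Fast, robust and non-convex subspace recovery. \emph{Inf. Inference} 7, 2018.
\bibitem{mp} V.~Marchenko and L.~Pastur. Distribution of eigenvalues for some sets of random matrices. \emph{Mat. Sb.} 72, 1967.
\bibitem{reiss} M.~Rei\ss{} and M.~Wahl. Nonasymptotic upper bounds for the reconstruction error of PCA. \emph{Ann. Statist.} 48, 2020.
\bibitem{sb} J.~Silverstein and Z.~Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. \emph{J. Multivariate Anal.} 54, 1995.
\bibitem{sc} J.~Silverstein and S.-I. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. \emph{J. Multivariate Anal.} 54, 1995.
\bibitem{tulino} A.~Tulino and S.~Verd\'u. \emph{Random Matrix Theory and Wireless Communications}. Now Publishers, 2004.
\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
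\bibitem{source} K.~Vodrahalli, R.~Shivanna, M.~Sathiamoorthy, S.~Jain and E.~H. Chi. Nonlinear initialization methods for low-rank neural networks. arXiv:2202.00834, 2022.
\bibitem{voiculescu} D.~Voiculescu. Limit laws for random matrices and free products. \emph{Invent. Math.} 104, 1991.
\bibitem{zhangsaab} S.~Zhang and R.~Saab. Theoretical guarantees for low-rank compression of deep neural networks. arXiv:2502.02766, 2025.
\bibitem{zhang15} X.~Zhang, J.~Zou, X.~Ming, K.~He and J.~Sun. Efficient and accurate approximations of nonlinear convolutional networks. \emph{CVPR}, 2015.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

Throughout, $\beta=\sqrt\alpha$, and $C$ denotes constants that do not depend on $d$.

\subsection{Background on Random Matrices}

We use three standard facts.

\begin{itemize}
\item[(F1)] Let $\lambda\in\R^m$ be deterministic and uniformly bounded, with entries of either sign, and suppose its empirical distribution converges to $\nu$. Then the spectral distribution of $W\diag(\lambda)W^\top$ converges almost surely to a compactly supported law $\mu_\nu$. For $z$ in the upper half-plane $\mathbb C^+$, the number $\omega=(\int(z-y)^{-1}d\mu_\nu(y))^{-1}$ is the unique solution in $\mathbb C^+$ of
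\begin{equation}\label{eq:mp}
z=\omega+\alpha\int\frac{t\,\omega}{\omega-t}\,d\nu(t)
\end{equation}
\citep{mp,sb}. The law $\mu_\nu$ has no nonzero atom \citep{sc}.

\item[(F2)] Let $M$ be a symmetric random matrix whose law is invariant under orthogonal conjugation. Suppose that almost surely its norm stays bounded and its spectral distribution converges to a fixed law $\mu$. Then the spectral distribution of $\Sigma^{1/2}M\Sigma^{1/2}$ converges almost surely to the free product $\mu_\Sigma\boxtimes\mu$, which depends only on $\mu_\Sigma$ and $\mu$ \citep{voiculescu,collins}. If $\mu$ is supported on $[0,\infty)$ and has no nonzero atom, the same is true of $\mu_\Sigma\boxtimes\mu$ \citep{belinschi}.

\item[(F3)] Almost surely $\|W\|_{\mathrm{op}}\le2+\beta$ for large $d$, and $\max_i|\|a_i\|_2-1|\to0$ \citep{vershynin}.
\end{itemize}

Let $Q_\nu$ be the quantile function of $\mu_\Sigma\boxtimes\mu_\nu$, and set
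\begin{equation}\label{eq:psi}
\Psi(\nu)=\frac1\alpha\int_0^{1-\kappa}Q_\nu(t)\,dt .
\end{equation}
For a real vector $\lambda$ of any length, $\mu_\lambda$, $Q_\lambda$ and $\Psi(\lambda)$ refer to its empirical distribution. Thus $\mu_1$ is the Marchenko--Pastur law. For $\lambda\in\R^m$ define
\[
\cE(\lambda,P)=\frac1m\tr\big((I-P)A\diag(\lambda)A^\top\big),\qquad\cE(\lambda)=\min_P\cE(\lambda,P).
\]
By (F3), uniformly in $P$ and in bounded $\lambda$,
\begin{equation}\label{eq:Ed}
\cE(\lambda,P)=\av{\lambda\,\delta(P)^2}+o(1).
\end{equation}
By Ky Fan's principle, $m\cE(\lambda)$ is the sum of the $d-r$ smallest eigenvalues of $A\diag(\lambda)A^\top$. So for sequences as in (F1), almost surely
\begin{equation}\label{eq:fixed}
\cE(\lambda)\to\Psi(\nu).
\end{equation}
This agrees with the definition of $\Psi$ in Section~\ref{sec:results}, and $\Psi(1)=\bar s$.

For $\lambda\in(0,\infty)^n$, the ordered eigenvalues of $A\diag(\lambda\up)A^\top$ are within constant factors of those of $WW^\top$. Hence $\mu_\Sigma\boxtimes\mu_\lambda$ gives mass $\min(1,\alpha)>\kappa$ to $(0,\infty)$, and it has no atom there. It follows that $0<\bar s<1$ and that
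\begin{equation}\label{eq:strict}
Q_\lambda\text{ is strictly increasing on }(1-\kappa,1).
\end{equation}

\subsection{A Comparison Theorem for Weighted Spectra}

\begin{theorem}[Stochastic Domination]\label{thm:compare}
Let $u\in(0,\infty)^n$ satisfy $\av u=1$, and put $\lambda_j=1-\beta+\beta/u_j$. Then $\mu_\lambda((x,\infty))\ge\mu_1((x,\infty))$ for every real $x$. Consequently $\Psi(\lambda)\ge\bar s$.
\end{theorem}

For square matrices, the hypothesis says that the weights are positive with harmonic mean one. For $\alpha>1$ some weights may be negative.

\begin{proof}
For $z\in\mathbb C^+$ set $F(u)=\int\arg(z-y)\,d\mu_{\lambda}(y)$, where $\lambda$ is the function of $u\in(0,\infty)^n$ given above. We show that $F(u)\ge F(1,\dots,1)$ when $\av u=1$.

\emph{Step 1: the gradient of $F$.} Equation \eqref{eq:mp} reads $z=\omega+\alpha\av\lambda+\alpha\av{\lambda^2/(\omega-\lambda)}$. Taking imaginary parts gives
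\begin{equation}\label{eq:less}
\alpha\,\Big\langle\frac{\lambda^2}{|\omega-\lambda|^2}\Big\rangle=1-\frac{\im z}{\im\omega}<1 .
\end{equation}
Hence $\partial z/\partial\omega=1-\alpha\av{\lambda^2/(\omega-\lambda)^2}\ne0$. By the implicit function theorem and uniqueness, $\omega$ is smooth in $(z,\lambda)$. With principal logarithms,
\begin{equation}\label{eq:pot}
\int\log(z-y)\,d\mu_\lambda(y)=(1-\alpha)\log\omega+\alpha\av{\log(\omega-\lambda)}+\frac z\omega-1 .
\end{equation}
This is a form of the Shannon transform identity \citep{tulino}. To check it, note that the partial derivative of the right side in $\omega$ vanishes by \eqref{eq:mp}. Both sides therefore have $z$-derivative $1/\omega$. Both also equal $\log z+o(1)$ as $z\to i\infty$.

Now fix $z$. Since the $\omega$-derivative vanishes, \eqref{eq:pot} gives $\partial F/\partial\lambda_j=\frac\alpha n\im\omega/|\omega-\lambda_j|^2$. Define the convex function
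\[
H(t)=|(\omega-1+\beta)t-\beta|,\qquad t\ge0 .
\]
Then $H(0)=\beta$ and $H(u_j)=u_j|\omega-\lambda_j|$. As $d\lambda_j/du_j=-\beta/u_j^2$,
\begin{equation}\label{eq:grad}
\frac{\partial F}{\partial u_j}=-\frac{\alpha\beta\,\im\omega}{n\,H(u_j)^2}.
\end{equation}

\emph{Step 2: $H$ is largest at the largest coordinate.} Suppose $\av u=1$. Then $\av{\lambda u}=(1-\beta)\av u+\beta=1$. By \eqref{eq:less} and Cauchy--Schwarz,
\[
\Big\langle(\lambda u)^2\,\frac{\beta^2}{H(u)^2}\Big\rangle<1\le\av{(\lambda u)^2}.
\]
So $H(u_j)>\beta=H(0)$ for some $j$. Let $u_+=\max_ju_j$. Convexity gives first $H(u_+)>H(0)$, and then $H(u_+)>H(t)$ for all $t\in[0,u_+)$.

\emph{Step 3: exchange.} Suppose $\av u=1$ and $u$ is not constant. Lower a largest coordinate and raise a smallest coordinate at equal rates. By \eqref{eq:grad} and Step 2, $F$ strictly decreases. This move stays in the compact set $\{u\in[t_1,t_2]^n:\av u=1\}$ if it starts there, for any $0<t_1\le1\le t_2$. The minimum of $F$ on each such set is therefore attained at $(1,\dots,1)$, as claimed.

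\emph{Step 4: conclusion.} Let $z=x+i\eta$ with $x\ne0$ and $\eta\downarrow0$. Then $F(u)\to\pi\mu_\lambda((x,\infty))$. This proves the domination for $x\neq0$, and right continuity covers $x=0$.

Let $D_\lambda$ and $D_1$ be the diagonal matrices of the $j/(d+1)$-quantiles of $\mu_\lambda$ and $\mu_1$, for $1\le j\le d$. Then $D_\lambda\succeq D_1$. For a Haar orthogonal matrix $O$,
\[
\Sigma^{1/2}OD_\lambda O^\top\Sigma^{1/2}\succeq\Sigma^{1/2}OD_1O^\top\Sigma^{1/2}.
\]
By monotonicity of eigenvalues and (F2), $Q_\lambda\ge Q_1$ almost everywhere. Now use \eqref{eq:psi}.
\end{proof}

\subsection{Proof of the Variance Inequality}

\begin{lemma}[Weights May Depend on the Matrix]\label{lem:unif}
For every $K$, the function $\Psi$ is weakly continuous on laws supported in $[-K,K]$, and almost surely
\[
\sup_{\lambda\in[-K,K]^m}|\cE(\lambda)-\Psi(\lambda)|\to0 .
\]
\end{lemma}

\begin{proof}
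Let $\widetilde W$ be the nearest point to $W$, in Frobenius norm, of the convex set $\{\|\cdot\|_{\mathrm{op}}\le2+\beta\}$. The map $W\mapsto\widetilde W$ is $1$-Lipschitz, and almost surely $\widetilde W=W$ for large $d$. Define $\widetilde\cE$ from $\widetilde W$ in the same way as $\cE$. It is bounded, and
\begin{equation}\label{eq:liplam}
|\widetilde\cE(\lambda)-\widetilde\cE(\lambda')|\le C\av{|\lambda-\lambda'|}.
\end{equation}
By \eqref{eq:fixed} and bounded convergence, $\E\widetilde\cE(\lambda)\to\Psi(\nu)$ for sequences as in (F1). Applying \eqref{eq:liplam} to vectors of quantiles shows that $\Psi$ is Lipschitz in the $1$-Wasserstein distance, and hence weakly continuous. The laws on $[-K,K]$ form a compact set. Passing to subsequences therefore gives $\sup_\lambda|\E\widetilde\cE(\lambda)-\Psi(\lambda)|\to0$.

If $X,X'$ have operator norm at most $2+\beta$ and $\Lambda=\diag(\lambda)$, then for every $P$,
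\[
\big|\tr\big((I-P)\Sigma^{1/2}(X\Lambda X^\top-X'\Lambda X'^\top)\Sigma^{1/2}\big)\big|\le2K(2+\beta)\|\Sigma\|_{\mathrm{op}}\sqrt d\,\|X-X'\|_F .
\]
So $\widetilde\cE(\lambda)$ is a $(C/d)$-Lipschitz function of the standard Gaussian matrix $\sqrt d\,W$. Gaussian concentration gives
\[
\mathbb P\big(|\widetilde\cE(\lambda)-\E\widetilde\cE(\lambda)|>\eps\big)\le2e^{-\eps^2d^2/C}.
\]
The cube $[-K,K]^m$ has an $\eps$-net in the sup norm with $e^{O(d)}$ points. A union bound, \eqref{eq:liplam} and the Borel--Cantelli lemma finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Fix $\eta>0$. Given $P$, write $\delta=\delta(P)$ and put
\[
u_i=\frac{\delta_i+\eta}{\av\delta+\eta},\qquad\lambda_i=1-\beta+\frac\beta{u_i}.
\]
Then $\av u=1$, and $|\lambda_i|\le1+\beta+\beta(1+\eta)/\eta$ whatever $P$ is. By \eqref{eq:Ed}, Lemma~\ref{lem:unif} and Theorem~\ref{thm:compare}, uniformly in $P$,
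\[
\av{\lambda\delta^2}\ge\cE(\lambda)-o(1)\ge\Psi(\lambda)-o(1)\ge\bar s-o(1).
\]
On the other hand,
\[
\av{\lambda\delta^2}=(1-\beta)\av{\delta^2}+\beta(\av\delta+\eta)\Big\langle\frac{\delta^2}{\delta+\eta}\Big\rangle\le\av{\delta^2}-\beta\Var\delta+\beta\eta .
\]
Let $\eta\to0$ along a sequence.
\end{proof}

\subsection{Nearly Optimal Subspaces}

\begin{lemma}[Stability Without a Gap]\label{lem:stab}
Fix $\lambda\in(0,\infty)^n$. Almost surely, for every $\eps>0$ there is $\eta>0$ such that, for large $d$ and all $P$,
\[
\cE(\lambda\up,P)\le\cE(\lambda\up)+\eta\quad\Longrightarrow\quad\|P-P_\lambda\|_F^2\le\eps d .
\]
\end{lemma}

\begin{proof}
Work in an eigenbasis of $A\diag(\lambda\up)A^\top$, with eigenvalues $y_1\ge\dots\ge y_d$. Put $p_j=1-P_{jj}$ for $j\le r$ and $p_j=P_{jj}$ for $j>r$. Then $p_j\in[0,1]$ and $\sum_{j\le r}p_j=\sum_{j>r}p_j=\frac12\|P-P_\lambda\|_F^2$. This gives the usual excess risk identity (see \citep{reiss}):
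\[
m\big(\cE(\lambda\up,P)-\cE(\lambda\up)\big)=\sum_{j\le r}y_jp_j-\sum_{j>r}y_jp_j=\sum_j|y_j-y_r|\,p_j .
\]
By \eqref{eq:strict}, there is $\tau>0$ such that $y_j-y_r\ge\tau$ for all $j\le r-\eps d/4$ and all large $d$. Hence $\sum_{j\le r}p_j\le\eps d/4+1+\eta m/\tau$. Take $\eta$ small.
\end{proof}

\begin{lemma}[Rigidity]\label{lem:rigid}
Almost surely, every sequence of projections with $\av{\delta(P)^2}\to\bar s$ satisfies
\[
\|(P-P_0)A\|_F^2=o(m)\qquad\text{and}\qquad\av{(\delta(P)-\sqrt{\bar s})^2}\to0 .
\]
In particular, this applies to $P=P_0$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:Ed}, Lemma~\ref{lem:stab} with $n=1$, and (F3). Theorem~\ref{thm:var} gives $\Var\delta(P)\to0$, which implies the second.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
For $\beta\ge1$, Theorem~\ref{thm:var} gives $\av\delta^2=\av{\delta^2}-\Var\delta\ge\bar s-o(1)$. So $\av{\phi(\delta)}\ge\phi(\av\delta)\ge\phi(\sqrt{\bar s})-o(1)$ uniformly in $P$. By Lemma~\ref{lem:rigid}, $P_0$ attains this limit.
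\end{proof}

\subsection{From Layers to Subspaces}

Let $\cR^*(P)$ be the infimum of $\cR(Y)$ over those $Y$ for which the columns of $\Sigma^{1/2}Y$ lie in the range of $P$. Then $\opt=\inf_P\cR^*(P)$.

\begin{lemma}[Reduction]\label{lem:red}
For either layer type, $\ell$ is continuous and nondecreasing, and almost surely
\[
\sup_P\big|\cR^*(P)/m-\av{\ell(\delta(P)^2)}\big|\to0 .
\]
In particular, $\cR^*(P_0)/m\to\ell(\bar s)$.
\end{lemma}

\begin{proof}
Let $D(y,w)$ be the $L^2$ distance between $\sigma(g^\top y)$ and $\sigma(g^\top w)$ for $g\sim\mathcal N(0,I)$. For plain layers, $\cR(Y)=\sum_iD(\Sigma^{1/2}Y_i,a_i)^2$. For normalized layers the same holds with both arguments scaled to unit length.

Let $D_P(w)$ be the infimum of $D(y,w)$ over $y$ in the range of $P$, with $\|y\|_2=1$ in the normalized case. By the triangle inequality, $D_P$ is Lipschitz, with the Lipschitz constant of $\sigma$. Let $w$ be a unit vector and $2\le r<d$. Splitting $y$ into components parallel and orthogonal to $Pw$ gives $D_P(w)^2=\ell(\|(I-P)w\|_2^2)$. This proves that $\ell$ is continuous and, with (F3), the uniform limit. The statement about $P_0$ then follows from Lemma~\ref{lem:rigid}.

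Finally, the expectation in \eqref{eq:ell} depends only on $b^2+b'^2$ and $b\sqrt{1-s}$. Any pair of values available at $s$ is available at every smaller $s$. So $\ell$ is nondecreasing.
\end{proof}

\subsection{The ReLU Activation}

\begin{lemma}[Jensen's Inequality with a Variance Correction]\label{lem:jensen}
Let $\ell$ be continuous on $[0,1]$ and $C^1$ on $[0,1)$, with $q(x):=\ell'(x^2)>0$. Suppose that for some $\beta_0\in(0,1)$,
\begin{equation}\label{eq:cond}
\frac{q(x)}{q(v)}>1-\beta_0+\beta_0\frac vx\qquad\text{for all }0<v<x<1 .
\end{equation}
Then $\av{\ell(\delta^2)}\ge\ell(\av{\delta^2}-\beta_0\Var\delta)$ for every $\delta\in[0,1]^m$.
\end{lemma}

\begin{proof}
By continuity it suffices to treat $\delta\in[0,t]^m$ with $t<1$. Minimize $\av{\ell(\delta^2)}$ over a level set, within this cube, of
\[
N(\delta)=\av{\delta^2}-\beta_0\Var\delta=(1-\beta_0)\av{\delta^2}+\beta_0\av\delta^2 .
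\]
Constant vectors give equality in the lemma, so it is enough to show that a minimizer is constant.

Suppose not. Let $x_-<v<x_+$ be its smallest coordinate, its mean and its largest coordinate. Put $n_\pm=(1-\beta_0)x_\pm+\beta_0v>0$. In these two coordinates, the partial derivatives of $N$ are $2n_\pm/m$ and those of the objective are $2x_\pm q(x_\pm)/m$. By \eqref{eq:cond}, $x_+q(x_+)/n_+>q(v)$. If $x_->0$, then \eqref{eq:cond} and the inequality between arithmetic and harmonic means give
\[
\frac{q(v)}{q(x_-)}>1-\beta_0+\beta_0\frac{x_-}v\ge\Big(1-\beta_0+\beta_0\frac v{x_-}\Big)^{-1}=\frac{x_-}{n_-}.
\]
Thus $x_-q(x_-)/n_-<q(v)$, which also holds when $x_-=0$. Move $(x_+,x_-)$ along the level curve of $N$ with initial velocity $(-1/n_+,1/n_-)$. This stays in the cube and strictly lowers the objective, a contradiction.
\end{proof}

Now let $\sigma(z)=\max(z,\zeta z)$ and $c_\zeta=(1+\zeta^2)/2$. Write $\sigma(z)=z_+-\zeta(-z)_+$ and apply the arc-cosine formula \citep{cho}. If $\rho$ is the cosine of the angle between $y$ and $w$, then
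\begin{equation}\label{eq:J}
\begin{gathered}
D(y,w)^2=c_\zeta\big(\|y\|_2^2+\|w\|_2^2-2\|y\|_2\|w\|_2J(\rho)\big),\\
J(\rho)=\rho+\frac\chi\pi\big(\sqrt{1-\rho^2}-\rho\arccos\rho\big).
\end{gathered}
\end{equation}
Here $0<\chi\le1$ and $J'(\rho)=1-\frac\chi\pi\arccos\rho$. So $J$ is increasing and convex on $[-1,1]$, and it maps $[0,1]$ into $(0,1]$. For a unit vector $w$ with $\rho_0=\|Pw\|_2$, and for $y$ in the range of $P$, we have $|\rho|\le\rho_0$ and
\begin{equation}\label{eq:square}
D(y,w)^2/c_\zeta=1-J(\rho_0)^2+\big(\|y\|_2-J(\rho_0)\big)^2+2\|y\|_2\big(J(\rho_0)-J(\rho)\big).
\end{equation}
Therefore $\ell(s)=c_\zeta(1-J(\sqrt{1-s})^2)$ for the plain layer, as found for ReLU in \citep{source}.

\begin{lemma}[The ReLU Loss]\label{lem:reluq}
This $\ell$ satisfies the hypotheses of Lemma~\ref{lem:jensen} with $\beta_0=3/10$.
\end{lemma}

\begin{proof}
Write $x=\sin t$ with $0\le t<\pi/2$, and put $T=\tan t$ and $p=\pi/\chi-t\ge\pi-t$. Then
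\[
q(x)=c_\zeta\frac{J(\cos t)J'(\cos t)}{\cos t}=c_\zeta\frac{\chi^2}{\pi^2}\,p\,(p+T)>0,
\qquad
-\frac{d\log q}{dx}=\frac{\sqrt{1+T^2}}{p}\Big(1-\frac{pT^2}{p+T}\Big).
\]
We claim that $-d\log q/dx$ is at most $0$ for $x\ge4/5$, and at most $3/8$ for $x\le4/5$.

Let $x\ge4/5$, so that $T\ge4/3$. We need $p\,(T-1/T)\ge1$. If $t\le\pi/3$, the product is at least $2\cdot\frac7{12}$. If $t\ge\pi/3$, it is at least $\frac\pi2\cdot\frac2{\sqrt3}$.

Let $x\le4/5$. Then $T\le4/3$ and $p\ge2$, so $p/(p+T)\ge3/5$. We may assume the bracket is positive. Since $T\ge t$,
\[
\sqrt{1+T^2}\Big(1-\frac{pT^2}{p+T}\Big)\le\Big(1+\frac{T^2}2\Big)\Big(1-\frac{3T^2}5\Big)\le1-\frac{t^2}{10}-\frac{3t^4}{10}.
\]
The last expression is concave. Its tangent line at $t=3/5$ is $1.15264-0.3792\,t$, which is at most $\frac38(\pi-t)\le\frac38p$. This proves the claim.

Now let $0<v<x<1$. If $v\ge4/5$, then $q(x)\ge q(v)$ and \eqref{eq:cond} holds. Otherwise put $\hat x=\min(x,4/5)$, so that $\frac38\hat x\le\frac3{10}$. Then
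\[
\frac{q(x)}{q(v)}\ge e^{-\frac38(\hat x-v)}>1-\frac38(\hat x-v)\ge1-\frac3{10}\Big(1-\frac v{\hat x}\Big)\ge1-\frac3{10}\Big(1-\frac vx\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
\emph{The value.} We have $\beta_0=3/10<\beta$. By Theorem~\ref{thm:var}, uniformly in $P$,
\begin{equation}\label{eq:slack}
\av{\delta^2}-\beta_0\Var\delta\ge\bar s+\Big(1-\frac{\beta_0}\beta\Big)\big(\av{\delta^2}-\bar s\big)-o(1)\ge\bar s-o(1).
\end{equation}
Lemmas~\ref{lem:red}, \ref{lem:jensen} and \ref{lem:reluq} give $\cR^*(P)/m\ge\ell(\bar s)-o(1)$, and $P_0$ attains this limit. Since $J(\cos\theta)=\gamma\cos\theta$, the number $\ell(\bar s)$ is the stated value.

\emph{The minimizers.} Suppose $\cR(Y)=\opt+o(m)$. Let $B=\Sigma^{1/2}Y$ and choose $P$ with $PB=B$. Then $\cR^*(P)/m\to\ell(\bar s)$. Since $\ell$ is strictly increasing, Lemma~\ref{lem:jensen} and \eqref{eq:slack} force $\av{\delta(P)^2}\to\bar s$. So Lemma~\ref{lem:rigid} applies.

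It remains to locate the columns within the subspace. In \eqref{eq:square}, let $e$ be the direction of $Pw$ and $\varphi$ the angle between $y$ and $e$, so that $\rho=\rho_0\cos\varphi$. We have $J(\rho_0)-J(-\rho_0)=(2-\chi)\rho_0\ge\rho_0$. Convexity then gives $J(\rho_0)-J(\rho)\ge(\rho_0-\rho)/2$. Also,
\[
\|y-J(\rho_0)e\|_2^2=(\|y\|_2-J(\rho_0))^2+2\|y\|_2J(\rho_0)(1-\cos\varphi).
\]
Hence the last two terms of \eqref{eq:square} sum to at least
\begin{equation}\label{eq:two}
\max\Big\{\frac{\rho_0}2\|y-J(\rho_0)e\|_2^2,\ \big(\|y\|_2-J(\rho_0)\big)^2\Big\}.
\end{equation}

Apply this with $w=a_i/\|a_i\|_2$ and $y=B_i/\|a_i\|_2$, using the homogeneity of $\sigma$. Let $\xi_i=D(B_i,a_i)^2-D_P(a_i)^2\ge0$, so that $\sum_i\xi_i=\cR(Y)-\cR^*(P)=o(m)$. By Lemma~\ref{lem:rigid}, $\rho_0=\cos\theta+o(1)$ uniformly outside a set of $o(m)$ indices. Outside that set, the first bound in \eqref{eq:two} gives $\|B_i-\gamma Pa_i\|_2^2\le C\xi_i+o(1)$. Inside it, the second bound gives $\|B_i-\gamma Pa_i\|_2^2\le C(1+\xi_i)$. Thus $\|B-\gamma PA\|_F^2=o(m)$. Lemma~\ref{lem:rigid} lets us replace $P$ by $P_0$. Since $\Sigma^{-1/2}$ is bounded, $\|Y-\gamma\Ys\|_F^2=o(m)$.

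Conversely, $\sqrt{\cR}$ is $C$-Lipschitz in the Frobenius norm. Any $Y$ within $o(\sqrt m)$ of $\gamma\Ys$ is, by the above, within $o(\sqrt m)$ of a near-minimizer. It is therefore a near-minimizer itself.
\end{proof}

The formula for $\cR(\Ys)-\opt$ in Section~\ref{sec:results} follows by taking $P=P_0$ and $y=P_0w$ in \eqref{eq:square}.

\subsection{Normalized Layers}

\begin{proof}[Proof of Theorem~\ref{thm:bn}]
Let $c_k$ be the coefficients of $\sigma$ in the orthonormal Hermite basis. Then $c_1=\E\sigma'(G)$ and $\sum_kkc_k^2=\E\sigma'(G)^2$. So \eqref{eq:act} gives $c_1\ne0$ and $\sum_{k\ge2}kc_k^2\le2c_1^2$. For unit vectors with inner product $\rho$,
\begin{equation}\label{eq:herm}
D(y,w)^2=2\sum_{k\ge1}c_k^2(1-\rho^k).
\end{equation}
Over $|\rho|\le\rho_0$, every term is smallest at $\rho=\rho_0$. Hence $e_i(P)$ is an optimal direction for neuron $i$, and $\cR(\Ys)=\cR^*(P_0)$.

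The function $L(\delta)=\ell(\delta^2)$ is given by \eqref{eq:herm} with $\rho=\sqrt{1-\delta^2}$. For $0<\delta<1$,
\[
L'(\delta)=2\delta\sum_{k\ge1}kc_k^2\rho^{k-2},\qquad
\frac{\rho^3L''(\delta)}2=c_1^2+\sum_{k\ge2}kc_k^2\,\rho^{k-1}\big((k-1)\rho^2-(k-2)\big).
\]
The factor multiplying $kc_k^2$ in the last sum is smallest at $\rho^2=\frac{k-2}{k+1}$. There it equals
\[
-2\Big(1-\frac3{k+1}\Big)^{(k+1)/2}\ge-2e^{-3/2}>-0.45 .
\]
Thus $L''\ge c_1^2/5$. Since $L'(0+)=0$, the function $\phi(\delta)=L(\delta)-c_1^2\delta^2/10$ is convex and nondecreasing. Corollary~\ref{cor:convex} gives, uniformly in $P$,
\[
\av{\ell(\delta^2)}\ge\ell(\bar s)+\frac{c_1^2}{10}\big(\av{\delta^2}-\bar s\big)-o(1)\ge\ell(\bar s)-o(1).
\]
By Lemma~\ref{lem:red}, $\Ys$ is asymptotically optimal.

Let $Y$ be a near-minimizer, let $y_i=\Sigma^{1/2}Y_i/\|\Sigma^{1/2}Y_i\|_2$, and choose $P$ whose range contains all $y_i$. The last display forces $\av{\delta(P)^2}\to\bar s$. Put $\rho_i=\sqrt{1-\delta_i(P)^2}$. The $k=1$ term of \eqref{eq:herm} shows that
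\[
c_1^2\sum_i\rho_i\|y_i-e_i(P)\|_2^2\le\cR(Y)-\cR^*(P)=o(m).
\]
By Lemma~\ref{lem:rigid}, uniformly outside a set of $o(m)$ indices, $\rho_i\to\cos\theta>0$ and $\|Pa_i-P_0a_i\|_2\to0$. For those indices $\|e_i(P)-e_i(P_0)\|_2\to0$. Each remaining index contributes at most $4$ to $\sum_i\|y_i-e_i(P_0)\|_2^2$, so this sum is $o(m)$.
\end{proof}

\subsection{General Activations}

\begin{lemma}[Distances Under a Weighted SVD]\label{lem:profile}
For $\lambda\in(0,\infty)^n$, the derivatives $s_j(\lambda)=n\,\partial_j\Psi(\lambda)$ exist and lie in $[0,1]$. Almost surely,
\[
\frac1m\sum_{j=1}^n\sum_{i\in I_j}\big|\delta_i(P_\lambda)^2-s_j(\lambda)\big|\to0 .
\]
\end{lemma}

\begin{proof}
Let $h\in[-1,1]^m$ and $0<|t|\le1$, and let $P'$ minimize $\cE(\lambda\up+th,\cdot)$. Then
\[
t\,\cE(h,P')\le\cE(\lambda\up+th)-\cE(\lambda\up)\le t\,\cE(h,P_\lambda).
\]
Moreover, $\cE(\lambda\up,P')\le\cE(\lambda\up)+C|t|$ and $|\cE(h,P')-\cE(h,P_\lambda)|\le C\|P'-P_\lambda\|_F/\sqrt d$. By Lemma~\ref{lem:stab}, Lemma~\ref{lem:unif} and \eqref{eq:Ed},
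\begin{equation}\label{eq:deriv}
\lim_{t\to0}\ \limsup_{d\to\infty}\ \sup_h\Big|\frac{\Psi(\lambda\up+th)-\Psi(\lambda\up)}t-\av{h\,\delta(P_\lambda)^2}\Big|=0 .
\end{equation}

First let $h$ be the indicator of $I_j$. As $d\to\infty$, the quotient tends to the difference quotient of $\Psi$ at $\lambda$ in coordinate $j$. By \eqref{eq:deriv}, these difference quotients converge, as $t\to0$, to every subsequential limit of $\av{h\,\delta(P_\lambda)^2}$. So $\partial_j\Psi(\lambda)$ exists, and the average of $\delta_i(P_\lambda)^2$ over $I_j$ tends to $s_j(\lambda)$.

Next, order each block by $\delta_i(P_\lambda)$. Let $h$ be $+1$ on the upper half of each block, $-1$ on the lower half, and $0$ on a middle element if there is one. The vectors $\lambda\up\pm th$ are permutations of each other, so $\Psi$ takes the same value on both. Applying \eqref{eq:deriv} to $h$ and to $-h$ gives $\av{h\,\delta(P_\lambda)^2}\to0$. This quantity is the mean absolute deviation of the $\delta_i(P_\lambda)^2$ from their block medians. Together with the convergence of the block averages, this proves the lemma.
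\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{Upper bound.} Choose $n$ and $\lambda$ within $\eps/3$ of the infimum $\cR_\infty$. Choose $(b_j,b_j')$ within $\eps/3$ of the infimum in \eqref{eq:ell} at $s=s_j(\lambda)$. In Algorithm~\ref{alg}, the loss of neuron $i\in I_j$ equals, up to a uniform $o(1)$, the expectation in \eqref{eq:ell} at $(b_j,b'_j)$ and $s=\delta_i(P_\lambda)^2$. That expectation is continuous in $s$. By Lemma~\ref{lem:profile}, the output satisfies
\[
\limsup\cR(Y)/m\le\cR_\infty+2\eps/3 .
\]
Both claims now follow once we show that $\liminf\opt/m\ge\cR_\infty$.

\emph{Lower bound.} Work on the almost sure event where (F3) holds and Lemma~\ref{lem:unif} holds for all $K$. Take projections $P$ and a subsequence along which $\cR^*(P)/m\to\liminf\opt/m$. Fix $n$. Sort the numbers $\delta_i(P)^2$ increasingly and split them into $n$ consecutive groups whose sizes differ by at most one. Along a further subsequence, the group averages converge to $v_1\le\dots\le v_n$. Every member of a group is at least the average of the preceding group. So Lemma~\ref{lem:red} gives
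\begin{equation}\label{eq:lb}
\liminf\frac{\opt}m\ge\frac1n\sum_{j=1}^n\ell(v_j)-\frac{\ell(1)}n .
\end{equation}

For $\lambda\in(0,\infty)^n$, give weight $\lambda_j$ to group $j$. The groups depend on $W$, which Lemma~\ref{lem:unif} permits. With \eqref{eq:Ed} we obtain $\sum_j\lambda_jv_j\ge n\Psi(\lambda)$. Hence, for $\eta>0$, the continuous function
\[
\lambda\longmapsto n\Psi(\lambda)-\sum_j(v_j+\eta)\lambda_j+\sum_j\log\lambda_j
\]
is at most $\sum_j(\log\lambda_j-\eta\lambda_j)$. It therefore attains its maximum at some $\lambda\in(0,\infty)^n$. Its partial derivatives vanish there, so
\[
s_j(\lambda)=v_j+\eta-1/\lambda_j\le v_j+\eta .
\]
Since $\ell$ is nondecreasing, $\cR_\infty\le\frac1n\sum_j\ell(\min(1,v_j+\eta))$. Let $\eta\to0$, apply \eqref{eq:lb}, and let $n\to\infty$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:discussion}}

Both proofs use the following subspace, with $\Sigma=I$. For $0\le\eps<\kappa/\alpha$, take the span of the first $j=\lfloor\eps m\rfloor$ columns of $W$. Project the other columns onto its orthogonal complement. They form a $(d-j)\times(m-j)$ matrix $W'$ with independent $\mathcal N(0,1/d)$ entries. Add the top $r-j$ left singular vectors of $W'$ to the span, and call the resulting projection $P^\eps$.

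Put $\tau=\min(1,\alpha)-\kappa$. The projection $P^\eps$ discards the $(\tau+o(1))d$ smallest nonzero singular values of $W'$. Let $S(\eps)=\lim_d\av{\delta(P^\eps)^2}$, so that $S(0)=\bar s$. By the Marchenko--Pastur law, as $\tau\to0$ with $\eps$ fixed,
\begin{equation}\label{eq:S}
S(\eps)\sim\frac\tau\alpha\Big(\sqrt{\alpha(1-\eps)}-\sqrt{1-\alpha\eps}\Big)^2\quad(\alpha\ne1),\qquad
S(\eps)\sim\frac{\pi^2\tau^3}{12(1-\eps)}\quad(\alpha=1).
\end{equation}
The first formula uses the lower edge of the spectrum. The second uses the density $2/\pi$ of the quarter-circle law at zero.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
In both cases of \eqref{eq:S}, $\lim_{\tau\to0}S(\eps)/S(0)=1+\sqrt\alpha\,\eps+O(\eps^2)$. Since $j$ of the distances vanish, Cauchy--Schwarz gives $\Var\delta\ge(j/m)\av{\delta^2}$. So for $P^\eps$,
\[
\limsup_d\big(\av{\delta^2}-c\Var\delta\big)\le(1-c\eps)S(\eps).
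\]
If $c>\sqrt\alpha$, this is less than $\bar s$ once $\eps$, and then $\tau$, are small. If $\alpha<1$ we may take $c=1$, which gives $\limsup_d\av\delta^2<\bar s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:break}]
Let $\vartheta=3/(4(1-\alpha))<1$, and define $\eta$ by $\tau=\alpha\vartheta\eta$. Use $P^\eps$ with $\eps=1-\eta$, which is less than $\kappa/\alpha=1-\vartheta\eta$.

The matrix $W'$ has about $(1-\alpha+\alpha\eta)d$ rows and $\alpha\eta d$ columns. Almost surely, for large $d$, all its squared singular values are $1-\alpha+O(\sqrt\eta)$. A fraction $\vartheta+o(1)$ of them is discarded. The corresponding right singular subspace is uniformly distributed, so every coordinate vector has squared projection $\vartheta+o(1)$ on it. Hence each of the last $m-j$ neurons has $\delta_i^2=3/4+O(\sqrt\eta)$, and the others have $\delta_i=0$. By Lemma~\ref{lem:red},
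\[
\limsup_d\opt/m\le\eta\big(\ell(3/4)+O(\sqrt\eta)\big).
\]

For the principal subspace, $\cR^*(P_0)/m\to\ell(\bar s)$. By \eqref{eq:S} with $\eps=0$, and since $\ell'(0)=1/2$, we have $\ell(\bar s)\sim\frac12\vartheta\eta(1-\sqrt\alpha)^2$ as $\eta\to0$. The ratio of the upper bound above to $\ell(\bar s)$ therefore tends to
\[
\frac43\Big(1-\Big(\frac13+\frac{\sqrt3}{2\pi}\Big)^2\Big)\frac{1+\sqrt\alpha}{1-\sqrt\alpha}<0.84\cdot\frac{13}{11}<1 .\qedhere
\]
\end{proof}

\end{document}
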